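# The Largest Loss Fluctuations in a Buffer with Random-Walk or Lévy Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data losses in a buffer of capacity $L$ whose net input is a random walk or a Lévy process, any excess over the capacity being discarded. For Brownian input at the critical load, the compressibility of losses (their variance-to-mean ratio) is known to saturate at $2L/3$. We show that this is the worst case: for any load and any such input with square-integrable upward jumps, temporal correlations add at most $2L/3$ to the stationary compressibility. Lévy inputs approach this bound if and only if, after rescaling, they approach driftless Brownian motion. For integer steps and integer $L$ the exact maximum is $L(2L+1)/[3(L+1)]$. For symmetric Lévy input of given finite variance, Brownian motion also maximizes the contribution of correlations in every exponential observation window.

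## I. Introduction

Dams, warehouses and the memory buffers of Internet routers all store a random inflow in a finite space and lose what does not fit. Such losses come in bursts even when the inflow has no memory, because a store that has just overflowed is likely to overflow again.

Lerner, Yurkevich, Stepanenko and Constantinou [1], [2] measured this effect by the *compressibility* $\chi$, the variance of the lost traffic divided by its mean. They treated a nearest-neighbour walk and a Brownian motion. In both models $\chi$ peaks at the critical load, where it grows as the square root of time and saturates near $2L/3$.

It is natural to ask whether other memoryless traffic can do worse. The input could be skewed or heavy-tailed, it could be served in batches comparable with the buffer, and its load could be tuned at will. The diffusion approximation does not apply to such inputs, and in general their stationary queue length has no explicit law.

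In this paper we show that none of them does worse. For any random-walk or Lévy input with square-integrable upward jumps, the part of $\chi$ due to temporal correlations increases with the observation time to a limit $K$, and

$$
K\le \frac23L-2\int_0^L\Big(F(x)-\frac xL\Big)^2dx, \tag{1}
$$

where $F$ is the stationary distribution function of the queue length. We find the extremal inputs on the lattice (Theorem 1) and in continuous time (Theorem 2). Up to the speed at which they run, they are the two critical models of [1]. For symmetric Lévy input of finite variance, the whole Brownian crossover curve, in its Laplace representation, is an upper bound (Theorem 3).

The variance of losses was previously calculated for Brownian input [3], [4] and for reflected diffusions [5]. A related factor $2/3$ occurs in the output of critically loaded finite queues [6]. For general Lévy input, the mean loss rate and limit theorems are treated in [7], [8]. Distribution-free results are known for the correlation function of the queue length, which is nonnegative, nonincreasing and convex [9], [10]. Within the nearest-neighbour family, the fair walk is known to maximize the exit time from a symmetric interval [11].

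Here, in contrast, we optimize the loss fluctuations over all input laws. We use two known tools: Siegmund duality [12], [13] and perturbation of the initial queue length (see, e.g., [9]). The main step is a subadditivity inequality for two-sided exit probabilities, Eq. (10). We have found neither it nor the bound (1) in the literature.

## II. The Discrete Model

Let $\xi_1,\xi_2,\dots$ be independent, identically distributed real variables, the arrivals minus the service in successive intervals. We assume only that $\mathbb P(\xi>0)>0$ and $\langle(\xi^+)^2\rangle<\infty$. The queue length and the loss in interval $n$ are

$$
\ell_n=\min\{L,(\ell_{n-1}+\xi_n)^+\},\qquad u_n=(\ell_{n-1}+\xi_n-L)^+ . \tag{2}
$$

The discrete model of [1] is the case $\xi=\pm1$.

A long enough run of steps bounded away from zero from below fills the buffer from any state. Hence the stationary law is unique and the stationary loss rate $m=\langle u_1\rangle$ is positive. In the stationary regime we define

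$$
\mathcal L_N=\sum_{n=1}^N u_n,\qquad \chi_N=\frac{\operatorname{Var}\mathcal L_N}{\langle\mathcal L_N\rangle}.
$$

The term $\chi_1$ reflects only the size of a single loss; in particular $\chi_1\le b$ if $\xi\le b$. The contribution of temporal correlations is $\chi_N-\chi_1$.

We first express this contribution through the free walk $S_n=\xi_1+\dots+\xi_n$. Let $p(x)$ be the probability that $x+S$ first leaves $(0,L)$ upwards, and $p(x;n)$ the probability that it does so by time $n$. Let $q(x)$ be the analogue of $p(x)$ for $-S$. We set $p=q=0$ for $x\le0$ and $p=q=1$ for $x\ge L$. Both functions are nondecreasing. Since the exit time is finite,

$$
q(x)=1-p(L-x). \tag{3}
$$

Siegmund duality states, for random walks and Lévy processes, that the stationary probability $\mathbb P(\ell\ge x)$ equals the probability that $S$ first leaves $[x-L,x)$ upwards [12], [13, Sec. XIV.3]. The latter lies between $p(L-x)$ and the right limit of $p$ at $L-x$. Therefore

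$$
F(x)=q(x) \tag{4}
$$

for all but countably many $x\in(0,L)$.

Now feed the same input to two buffers with initial lengths $y<y'$, shown as superscripts. Let $I_n$ be the cumulative unused service, so that $\ell_n=\ell_0+S_n+I_n-\mathcal L_n$. Then

$$
(\ell^{y'}_n-\ell^{y}_n)+(\mathcal L^{y'}_n-\mathcal L^{y}_n)+(I^{y}_n-I^{y'}_n)=y'-y. \tag{5}
$$

All three brackets are nonnegative, by induction from (2). In particular $\mathcal L_n^y$ is continuous in $y$. For a fixed input, the starting points split into three intervals according to what the free walk does by time $n$.

- If $y+S$ exits upwards, the first and third brackets vanish at its exit time. The two queues coincide afterwards, so $\mathcal L^{y'}_n-\mathcal L^y_n=y'-y$.
- If $y'+S$ exits downwards, the first and second brackets vanish at its exit time, so $\mathcal L^{y'}_n=\mathcal L^y_n$.
- If the free walk has not exited, there is no loss.

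Thus

$$
\mathcal L^L_n-\mathcal L^x_n=\int_x^L \mathbf 1\{y+S\text{ first exits upwards, by time }n\}\,dy .
$$

Averaging over the input and over a stationary starting point $x$, we find from (4)

$$
H(n)\equiv\langle\mathcal L^L_n\rangle-mn=\int_0^L q(y)\,p(y;n)\,dy. \tag{6}
$$

A loss leaves the buffer full. By the Markov property, $\operatorname{Cov}(u_n,u_{n+k})=m[H(k)-H(k-1)]$ for $k\ge1$. Summing the covariances gives

$$
\chi_N-\chi_1=\frac2N\sum_{n=0}^{N-1}H(n). \tag{7}
$$

By (6), this increases with $N$ to

$$
K=2\int_0^L p(x)\,q(x)\,dx. \tag{8}
$$

Let $\ell,\ell'$ be independent stationary queue lengths. By (3) and (4), the integral in (8) equals $\langle L-\max\{\ell,L-\ell'\}\rangle$, so

$$
K=L-\langle|\ell+\ell'-L|\rangle. \tag{9}
$$

This formula alone gives only $K\le L$. Even the uniform law on $[0,3L/4]$ would give $K=73L/108>2L/3$. We need a constraint on the laws that a reflected walk can produce.

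The constraint concerns the average $s=(p+q)/2$, which satisfies $s(L-x)=1-s(x)$. We claim that, for every walk that is not identically zero,

$$
s(x+y)\le s(x)+s(y),\qquad x,y>0,\quad x+y\le L. \tag{10}
$$

The averaging is essential: for Brownian motion with negative drift, $p$ alone is strictly superadditive.

*Proof of (10).* The case $x+y=L$ is an identity. Otherwise put $w=L-x-y>0$. The claim then takes the symmetric form

$$
p(x)+q(x)+p(y)+q(y)+p(w)+q(w)\ge2. \tag{11}
$$

Let $T$ be the exit time of $S$ from $(-x,y)$, and let $r(x,y)=\mathbb P(S_T\ge y)$. The strong Markov property gives

$$
p(x)=\big\langle p(x+S_T)\,\mathbf 1_{S_T\ge y}\big\rangle,\qquad
q(y)=\big\langle q(y-S_T)\,\mathbf 1_{S_T\le -x}\big\rangle. \tag{12}
$$

On these events both arguments are at least $x+y$. Monotonicity and (3) yield

$$
p(x)\ge r(x,y)\,[1-q(w)],\qquad q(y)\ge[1-r(x,y)]\,[1-p(w)]. \tag{13}
$$

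Adding these gives

$$
p(x)+q(y)+\max\{p(w),q(w)\}\ge1. \tag{14}
$$

Both (13) and (14) hold for every ordering of $x,y,w$. We choose the ordering according to the signs of $p-q$.

Suppose first that the points can be labelled so that $p(w)\ge q(w)$ and $q(x)\ge p(x)$. Applying (14) to the orderings $(x,y,w)$ and $(y,w,x)$ gives

$$
p(x)+q(y)+p(w)\ge1,\qquad p(y)+q(w)+q(x)\ge1 .
$$

Their sum is (11).

Otherwise $p-q$ has the same strict sign at all three points. Replacing $S$ by $-S$ if necessary, we take it positive. Label the points so that $\delta=p(w)-q(w)$ is the smallest of the three differences, and put

$$
\alpha=p(x)+p(y),\qquad \beta=q(x)+q(y),\qquad \rho=r(x,y)+r(y,x).
$$

Then $\alpha\ge\beta+\delta$. Applying (13) to $(x,y,w)$ and $(y,x,w)$ gives

$$
\alpha\ge\rho\,[1-q(w)],\qquad \beta\ge(2-\rho)\,[1-p(w)].
$$

If $\rho\ge1$, then $\alpha+\beta\ge2-p(w)-q(w)+(\rho-1)\delta$, which implies (11). If $\rho<1$, then $\beta\ge1-p(w)$ and $\alpha\ge\beta+\delta\ge1-q(w)$, which again implies (11). ∎

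We now compare $s$ with the linear function. Let $G(z)=\int_0^z s(x)\,dx$. Integrating $s(z)\le s(x)+s(z-x)$ over $0<x<z$, a standard step for subadditive functions, gives $zG'(z)\le2G(z)$ almost everywhere. Hence $G(z)/z^2$ is nonincreasing. Since $G(L)=L/2$, we obtain $G(z)\ge z^2/(2L)$.

In terms of $e(x)=s(x)-x/L$, this says that $\int_z^L e\le0$ for every $z$. Consequently

$$
\int_0^L\varphi(x)\,e(x)\,dx\le0\quad\text{for every bounded nondecreasing }\varphi\ge0. \tag{15}
$$

With $d=(p-q)/2$ we have the identity

$$
pq=s^2-d^2=(x/L)^2+2se-e^2-d^2. \tag{16}
$$

By (15), $\int se\le0$. Under $x\mapsto L-x$ the function $e$ is odd and $d$ is even. Therefore

$$
\int_0^L(e^2+d^2)=\int_0^L(e-d)^2=\int_0^L(q-x/L)^2 .
$$

Integrating (16) and using (4) and (8) proves (1).

When $L$ and the steps are integers, the bound can be improved. Let tildes refer to the interval $(0,L+1)$. For $j-1<x<j$ we have $p(x)=\tilde p(j)$ and $q(x)=\tilde q(j)$, so

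$$
K=2\sum_{j=1}^L\tilde p(j)\,\tilde q(j).
$$

Put $G_k=\sum_{j=1}^k\tilde s(j)$. Summing (10) gives $k\,\tilde s(k+1)\le2G_k$, so $G_k/[k(k+1)]$ is nonincreasing. Since $G_L=L/2$, it follows that $G_k\ge\sum_{j=1}^k j/(L+1)$, with equality at $k=L$. Thus (15) holds with sums in place of integrals, and (16) gives

$$
K\le 2\sum_{j=1}^L\Big(\frac j{L+1}\Big)^2=\frac{L(2L+1)}{3(L+1)} .
$$

Equality holds exactly when $\tilde p(j)=\tilde q(j)=j/(L+1)$ for $1\le j\le L$.

In that case, adding the two identities (12) at $x=y=1$ gives $\langle\min\{L+1,1+|S_T|\}\rangle=2$, where $S_T$ is the first nonzero step. For $L\ge2$ this forces $|S_T|=1$. The first identity then gives $\mathbb P(S_T=1)=1/2$. Conversely, such a walk has linear exit probabilities. We have proved the following.

**Theorem 1.** *Let the steps in (2) be i.i.d., with $\mathbb P(\xi>0)>0$ and $\langle(\xi^+)^2\rangle<\infty$. Then $\chi_N-\chi_1$ increases to the limit $K$ of (8) and (9), and $K$ satisfies (1). If $L$ and the steps are integers, then*

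$$
K\le\frac{L(2L+1)}{3(L+1)}. \tag{17}
$$

*For $L\ge2$, equality holds in (17) if and only if $\xi\in\{-1,0,1\}$ almost surely and $\mathbb P(\xi=1)=\mathbb P(\xi=-1)$.*

## III. The Continuous Model

Let the net input $S_t$ now be a Lévy process with drift $\gamma$ (relative to truncation at $|z|=1$), Gaussian variance $\sigma_0^2$ and jump measure $\Pi$. We call it *admissible* if it is not almost surely nonincreasing and $\int_1^\infty z^2\,\Pi(dz)<\infty$. No condition is imposed on the downward jumps.

The queue is the two-sided reflection

$$
\ell_t=\ell_0+S_t+I_t-\mathcal L_t\in[0,L],
$$

where the nondecreasing processes $I$ and $\mathcal L$ grow only when $\ell_t=0$ and $\ell_t=L$, respectively. It has a unique stationary law [8]. The Fokker–Planck model of [1] is the case $\Pi=0$.

The loss has a finite second moment. To see this, cut time whenever $S$ has moved by at least $L/3$ since the previous cut. Between cuts the queue cannot visit both boundaries, so the loss there is at most $L$. At a cut, the loss is at most the upward jump of $S$. The number of cuts in $[0,t]$ is a renewal count and has all moments, and the sum of the upward jumps exceeding $1$ is square-integrable.

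The stationary rate $m=\langle\mathcal L_1\rangle$ is positive, because $\mathcal L_t\ge S_t-L$ and $\mathbb P(S_t>L)>0$ for some $t$.

The three brackets in (5) are nonnegative for any right-continuous input with left limits [14, Sec. 3]. The derivation of (6) therefore applies, with $t$ in place of $n$. For the variance we use the pathwise identity

$$
\mathcal L_t^2=\sum_{t'\le t}(\Delta\mathcal L_{t'})^2+2\int_{(0,t]}(\mathcal L_t-\mathcal L_{t'})\,d\mathcal L_{t'} . \tag{18}
$$

The measure $d\mathcal L_{t'}$ has mean $m\,dt'$ and is carried by times at which the buffer is full. By the strong Markov property at the level-crossing times of $\mathcal L$, the integral in (18) has mean $m\int_0^t\langle\mathcal L^L_{t'}\rangle\,dt'$. Hence

$$
\chi(t)\equiv\frac{\operatorname{Var}\mathcal L_t}{\langle\mathcal L_t\rangle}
=\chi_0+\frac2t\int_0^tH(t')\,dt',\qquad
\chi_0=\frac1m\Big\langle\sum_{t'\le1}(\Delta\mathcal L_{t'})^2\Big\rangle. \tag{19}
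$$

Here $\chi_0\le b$ if the upward jumps are at most $b$, and $\chi_0=0$ if there are none.

Thus $\chi(t)-\chi_0$ increases to the same expression (8). The proof of (10) used only (3), monotonicity and the strong Markov property. So (10), (15) and (1) all remain valid.

As a check, take Brownian input with $L=1$ and $v=\gamma/\sigma_0^2$. Then $pq=\sinh^2(vx)/\sinh^2v$, and (8) gives $K=v^{-1}\coth v-\sinh^{-2}v$, in agreement with [1].

We now determine when the bound is approached. Consider a sequence of admissible inputs and capacities with $K/L\to2/3$, and rescale lengths so that $L=1$. A linear change of time does not affect $p$ and $q$, so we may normalize each input by

$$
|\gamma|+\sigma_0^2+\int\min\{z^2,1\}\,\Pi(dz)=1. \tag{20}
$$

By (1), $q(x)\to x$ in mean square on $[0,1]$. Monotonicity and (3) then imply that $p$ and $q$ both tend to $\min\{x,1\}$, uniformly for $x\ge0$.

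Fix $0<\varepsilon<1/3$ and let $T$ be the exit time from $(-\varepsilon,\varepsilon)$. Adding the identities (12) at $x=y=\varepsilon$ gives $\langle\min\{1,\varepsilon+|S_T|\}\rangle\to2\varepsilon$. Since $|S_T|\ge\varepsilon$, this and the first identity give

$$
|S_T|\to\varepsilon\ \text{ in probability},\qquad \mathbb P(S_T>0)\to\tfrac12 . \tag{21}
$$

Remove from $S$ all jumps of modulus greater than $3\varepsilon$. By (20), the remaining process has, per unit time, variance at most $1$ and mean of modulus at most $1/(3\varepsilon)$. By Kolmogorov's inequality there is a time $t_\varepsilon>0$, depending only on $\varepsilon$, up to which it stays in $(-\varepsilon,\varepsilon)$ with probability at least $1/2$. If it does, and a removed jump occurs by that time, then $|S_T|\ge2\varepsilon$. These two events are independent, so

$$
\mathbb P(|S_T|\ge2\varepsilon)\ge\tfrac12\Big(1-e^{-t_\varepsilon\Pi(|z|>3\varepsilon)}\Big).
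$$

By (21), $\Pi(|z|>3\varepsilon)\to0$ for every such $\varepsilon$.

Take any subsequence along which $\gamma\to\gamma_*$. By (20), the characteristic exponents converge to that of Brownian motion with drift $\gamma_*$ and variance $1-|\gamma_*|$. For Lévy processes, this implies convergence in law of the paths [15, Ch. 15]. The side of exit from an interval is almost surely a continuous functional at this limit. Hence (21) forces $\gamma_*=0$.

Conversely, convergence to standard Brownian motion gives $p(x),q(x)\to x$ by the same continuity, and so $K\to2/3$. We have proved the following; the last assertion is the case of a constant sequence.

**Theorem 2.** *For every admissible Lévy input, $\chi(t)-\chi_0$ increases to the limit $K$ of (8), and $K$ satisfies (1). For admissible inputs $S^{(k)}$ and capacities $L_k$, we have $K_k/L_k\to2/3$ if and only if there are constants $c_k>0$ such that $S^{(k)}_{c_kt}/L_k$ converges in law to standard Brownian motion. In particular, $K=2L/3$ if and only if the input is a driftless Brownian motion.*

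The bound also covers renewal arrivals, when time is counted in packets. Let packet $n$ have size $B_n$ and follow a gap $\eta_n$, during which the buffer drains at unit rate. Assume that the pairs $(\eta_n,B_n)$ are i.i.d., with $\mathbb P(B>\eta)>0$ and $\langle B^2\rangle<\infty$. If only the part of a packet that does not fit is lost, the queue length just after an arrival obeys

$$
\ell_n=\min\{L,(\ell_{n-1}-\eta_n)^++B_n\}.
$$

The argument for (6) and (7), applied to the sawtooth input path, shows that $\chi_N-\chi_1$ increases to $2\int_0^LF^*p^*$. Here $F^*$ is the stationary distribution function of this chain, and $p^*$ is the upward exit probability of the sawtooth.

Compare this with (2) for $\xi=B-\eta$. The present queue is pathwise at least as long, so $F^*\le F$. An upward exit of the sawtooth is also an upward exit of the walk, so $p^*\le p$. Theorem 1 therefore gives $\chi_N-\chi_1\le2L/3$ here as well.

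## IV. Statistics of Losses at Finite Times

At finite times, inputs must be compared at equal speed. In this section $S$ is a *symmetric* Lévy process with $\sigma^2=\langle S_1^2\rangle\in(0,\infty)$, so that $p=q=s$.

We observe the stationary losses through an exponential window of duration $1/\lambda$:

$$
Z_\lambda=\int_0^\infty e^{-\lambda t}\,d\mathcal L_t,\qquad
\hat\chi(\lambda)=\frac{2\operatorname{Var}Z_\lambda}{\langle Z_\lambda\rangle}.
$$

We have $\langle Z_\lambda\rangle=m/\lambda$. Expanding the square as in (18) gives

$$
\langle Z_\lambda^2\rangle=\frac{m}{2\lambda}\Big[\chi_0+\frac{2m}{\lambda}+2\int_0^\infty e^{-\lambda t}\,dH(t)\Big].
$$

Let $\tau$ be the exit time of $x+S$ from $(0,c)$, and put

$$
f_c(x)=\big\langle e^{-\lambda\tau}\,\mathbf 1\{\text{the exit is upwards}\}\big\rangle .
$$

This function is nondecreasing in $x$. From (6),

$$
\hat\chi(\lambda)-\chi_0=2\int_0^L s(x)\,f_L(x)\,dx. \tag{22}
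$$

For Brownian motion of the same variance, $f_c(x)=\sinh\kappa x/\sinh\kappa c$ with $\kappa=\sqrt{2\lambda}/\sigma$. We write $f_*$ for this Brownian function at $c=L$.

First we bound the integral of $f_c$. Let $R_\lambda$ be the resolvent of $S$ killed on leaving $(0,c)$. By symmetry,

$$
f_c(x)+f_c(c-x)=1-\lambda R_\lambda1(x).
$$

The killed process has the Dirichlet form $\mathcal E(g)=(2\pi)^{-1}\int\psi(k)|\hat g(k)|^2dk$, with core $C_c^\infty(0,c)$, where $\psi$ is the characteristic exponent [16, Secs. 1.4 and 4.4]. Hence

$$
\int_0^cR_\lambda1\,dx=\sup_{g\in C_c^\infty(0,c)}\Big\{2\int g-\lambda\int g^2-\mathcal E(g)\Big\}.
$$

Since $1-\cos kz\le k^2z^2/2$, we have $\psi(k)\le\sigma^2k^2/2$. The supremum is therefore at least its Brownian value, and

$$
\int_0^cf_c(x)\,dx\le\theta(c)\equiv\frac1\kappa\tanh\frac{\kappa c}2 . \tag{23}
$$

Next we turn (23), taken for all $c\le L$, into a bound on the shape of $f_L$. For $0<a<c<L$, start the free process at $L-a$ and stop it when it leaves $(L-c,L)$. An upward exit has discounted weight $f_c(c-a)$. A downward exit has weight $f_c(a)$, by symmetry, and ends at or below $L-c$. Thus

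$$
f_L(L-a)\le f_c(c-a)+f_c(a)\,f_L(L-c).
$$

Put $A(c)=\int_{L-c}^Lf_L$. Integrating over $0<a<c$ and using (23), we obtain

$$
A(c)\le\theta(c)\,[1+A'(c)]\quad\text{for almost every }c,\qquad A(L)\le\theta(L). \tag{24}
$$

The Brownian function $A_*(c)=\int_{L-c}^Lf_*$ satisfies both relations with equality. It follows that

$$
[A(c)-A_*(c)]\,\exp\int_c^L\frac{dc'}{\theta(c')}
$$

is nondecreasing on $(0,L]$ and nonpositive at $c=L$. So $A\le A_*$ throughout.

Since $s$ is nonnegative and nondecreasing, this gives $\int sf_L\le\int sf_*$. Applying (15) with $\varphi=f_*$ then gives $\int sf_*\le\int(x/L)f_*$. Evaluating the last integral and returning to (22), we obtain the following.

**Theorem 3.** *For every symmetric Lévy input with variance $\sigma^2\in(0,\infty)$ per unit time, and all $L,\lambda>0$,*

$$
\hat\chi(\lambda)-\chi_0\le\frac2\kappa\Big(\coth\kappa L-\frac1{\kappa L}\Big),\qquad \kappa=\frac{\sqrt{2\lambda}}{\sigma}, \tag{25}
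$$

*with equality for Brownian motion.*

The right-hand side of (25) has two regimes:

$$
\frac2\kappa\Big(\coth\kappa L-\frac1{\kappa L}\Big)\simeq
\begin{cases}
\sigma\sqrt{2/\lambda}, & \kappa L\gg1,\\[2pt]
\tfrac23L, & \kappa L\ll1 .
\end{cases}
$$

These are the square-root growth and the saturation found in [1].

## V. Discussion and Conclusion

The value $2L/3$, obtained in [1], [2] for two particular models, limits the effect of loss correlations for every random-walk or Lévy input with square-integrable upward jumps. Theorem 2 also gives a converse to the diffusion approximation. If $K$ is close to $2L/3$ for a Lévy input, then on the scale of the buffer that input is nearly Brownian and nearly critical.

The bound says how long losses must be observed. If the upward steps or jumps are at most $b$, then at all times

$$
\frac{\operatorname{Var}\mathcal L}{\langle\mathcal L\rangle^2}\le\frac{b+2L/3}{\langle\mathcal L\rangle}.
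$$

A stationary record with expected loss $(b+2L/3)/\varepsilon^2$ therefore determines the loss rate with relative root-mean-square error at most $\varepsilon$, whatever the load and the input law.

Inequality (10) also constrains the queue length itself. It gives $s(L/3)\ge1/3$, and hence, by (3) and (4),

$$
\mathbb P\big(L/3<\ell<2L/3\big)\le\tfrac13 .
$$

Thus no random-walk or Lévy input of the kind considered here keeps the buffer in its middle third for more than a third of the time.

Independence of the increments cannot be dropped. If steps $\pm1$ keep their sign for geometric times of mean $M\gg L$, then $\chi_1\le1$ while $\chi_\infty$ is of order $M$.

Two extensions remain open. We have not treated the rejection of whole packets of random size, for which the monotonicity in (5) fails. We have also proved (25) only for symmetric input, although we expect it to hold for every admissible Lévy input of finite positive variance.
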